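# Sharp Tail Bounds for Learning Monotone Concepts via Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least squares estimate of a coordinate-wise monotone regression function on $[0,1]^d$, computed from $n$ observations with outputs in $[0,1]$. Gamarnik proved for $d=2$ that its squared $L_2$ error exceeds $\epsilon$ with probability at most $\exp(O(\sqrt n/\epsilon)-\epsilon^2n/256)$. Our main result finds the exact exponential rate of this probability, and the order of the correction term, in every dimension $d\ge2$. When the input density is bounded away from zero and infinity, the worst-case probability is
$$(1-\epsilon)^n e^{\Theta(r_d(n))},$$
where $r_2(n)\asymp\sqrt n\,(\log n)^{3/4}$ and $r_d(n)=n^{1-1/d}$ for $d\ge3$. The upper bound is non-asymptotic. For binary outputs we also obtain a large deviation principle with an explicit rate function, and show that no consistent estimator has a better error exponent.

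## 1 INTRODUCTION

Let an input $X\in[0,1]^d$ and an output $Y\in[0,1]$ be related by
$$Y=f(X)+\psi,\qquad E[\psi\mid X]=0,$$
where $f$ is non-decreasing in each coordinate and possibly discontinuous. Given $n$ independent observations, one can estimate $f$ by minimizing the sum of squared errors under monotonicity constraints. This is a quadratic program. We ask how likely the resulting estimate $\hat f^n$ is to miss $f$ by a prescribed amount.

Gamarnik [8, Theorem 2] addressed this question through the expected VC entropy of the monotone functions. For $d=2$ and a continuous positive input density he proved
$$\Pr\{\|\hat f^n-f\|_2^2>\epsilon\}\le\beta\exp\Big(\Big\lceil\frac4\epsilon\Big\rceil\sqrt{\gamma n}-\frac{\epsilon^2n}{256}\Big),\tag{1}$$
with constants $\beta,\gamma$. Gamarnik and Gaudio [9] treated uniform inputs in any dimension, obtaining a bound of the form $\exp(C_dn^{1-1/d}/\epsilon-c\epsilon^{3/2}n)$. The related problem of counting random antichains was recently sharpened by Elvey Price and Park [7]. Better entropy estimates, however, leave the term linear in $n$ unchanged.

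Most other work concerns the expected error; see [4], [12] and [5]. For Gaussian noise, Han [11] bounded it by $n^{-1/2}\log^2n$ when $d=2$ and by $n^{-1/d}\log n$ when $d\ge3$, up to constants. He noted that the latter logarithm disappears for bounded noise. Concentration inequalities turn such estimates into tails $e^{-c\epsilon n}$, with an unspecified $c$. Exact error exponents are classical in finite-dimensional models: Kester and Kallenberg [15] showed that maximum likelihood has the optimal exponent in convex exponential families. We know of no earlier determination of the exponent for multivariate monotone regression.

In Section 2 we recall the algorithm and the optimality condition on which our analysis rests.

Section 3 contains the main results. Put
$$r_2(s)=\sqrt s\,\big(\log(e+s)\big)^{3/4},\qquad r_d(s)=s^{1-1/d}\quad(d\ge3).$$
We replace the exponent $\epsilon^2/256$ in (1) by $\log\frac1{1-\epsilon}$, in every dimension and for every input density. For densities bounded above and below we prove that this exponent is exact, and that the next term has order exactly $r_d(n)$.

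In Section 4 we apply the method to binary outputs. We compute the error exponent at each regression function bounded away from $0$ and $1$, and show that no consistent estimator improves on it. The longer proofs are collected in the Appendix.

## 2 THE MODEL AND THE ALGORITHM

Let $\mathcal D=[0,1]^d$, and write $x\prec x'$ if $x_i\le x_i'$ for all $i$. Let $\Im$ be the class of Borel functions $g:\mathcal D\to[0,1]$ such that $x\prec x'$ implies $g(x)\le g(x')$. A set $U\subset\mathcal D$ is an *upper set* if $x\in U$ and $x\prec x'$ imply $x'\in U$. Its complement is a *lower set*. We denote the law of $X$ by $H$, the norm of $L_2(H)$ by $\|\cdot\|_2$, and Lebesgue measure on $\mathcal D$ by $\mathrm{vol}$.

**Assumption.** The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)\in\mathcal D\times[0,1]$, and $f(x)=E[Y\mid X=x]$ belongs to $\Im$.

The estimate is the one studied in [8].

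**Monotone Regression Algorithm**

**Step 1.** Find the vector $(\hat f_1,\dots,\hat f_n)$ that minimizes $\sum_i(Y_i-\hat f_i)^2$ subject to $\hat f_i\le\hat f_j$ whenever $X_i\prec X_j$.

**Step 2.** Output $\hat f^n(x)=\max\{\hat f_i:X_i\prec x\}$, where $\max\emptyset=0$.

The minimizer is unique. Truncation to $[0,1]$ preserves feasibility and does not increase the objective, so $\hat f_i\in[0,1]$. Hence $\hat f^n\in\Im$ and $\hat f^n(X_i)=\hat f_i$. We use the following classical property of the solution (see [22, Chapter 1]).

**Proposition 1** *For every non-decreasing $\phi:[0,1]\to\mathbb R$,*
$$\sum_{i=1}^n(Y_i-\hat f_i)\big(\phi(\hat f_i)-\phi(f(X_i))\big)\ge0.\tag{2}$$

**Proof:** Consider the vector with entries $\hat f_i+t\big(\phi(f(X_i))-\phi(\hat f_i)\big)$. If $X_i\prec X_j$, then either $\hat f_i<\hat f_j$, or $\hat f_i=\hat f_j$ and $\phi(f(X_i))\le\phi(f(X_j))$. So the vector is feasible for small $t>0$. The derivative of the objective at $t=0$ is therefore non-negative, and it equals twice the left side of (2). $\square$

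**Remark.** The choice $\phi(u)=u$ gives the usual starting point for least squares. We will let $\phi$ approach $\log\frac u{1-u}$. This reflects the known fact that, for binary outputs, Step 1 also maximizes the likelihood [22].

## 3 DISCREPANCY AND SHARP CONVERGENCE RESULTS

The role played in [8] by the expected VC entropy is played here by the following quantity.

**Definition 1** *Let $\mu$ be a finite measure on $\mathcal D$. Let $\Pi$ be a Poisson process with intensity $\mu$, whose points, counted with multiplicity, carry independent fair signs $\sigma_x=\pm1$. The expected discrepancy of $\mu$ is*
$$R(\mu)=E\max_{U}\sum_{x\in\Pi\cap U}\sigma_x,$$
*where $U$ ranges over all upper sets.*

Since $g=\int_0^1\mathbf 1\{g>t\}\,dt$, the maximum also equals $\sup_{g\in\Im}\sum_{x\in\Pi}\sigma_xg(x)$. Superposition of Poisson processes and Jensen's inequality give
$$R(\mu)\le R(\mu+\nu)\le R(\mu)+\nu(\mathcal D).\tag{3}$$

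The order of $R$ for Lebesgue measure is known. For $d=2$ it is the up-right matching theorem of Shor [23], Leighton and Shor [18], and Rhee and Talagrand [21]. For $d\ge3$ see Dudley [6] and Han [11].

**Proposition 2** *For $d\ge2$ there are $c_d,C_d>0$ such that $R(s\,\mathrm{vol})\le C_dr_d(s)$ for all $s>0$, and $R(s\,\mathrm{vol})\ge c_dr_d(s)$ for all $s\ge1$.*

**Proof:** Given in the Appendix.

We will bound the error probability by the integral of a maximized likelihood, known as a Shtarkov integral. Grünwald and Mehta [10] used such integrals to bound excess risk. We need an estimate that loses no constant factor in the leading term. Write $\log^+=\max(\log,0)$.

**Proposition 3** *Let $\mu$ be a finite measure on a standard Borel space $\mathcal Z$, and let $\mathcal Q$ be a countable non-empty family of measurable functions $q:\mathcal Z\to[0,1]$. Let $\lambda>0$, and let $\Xi$ be a Poisson process on $\mathcal Z\times(0,1]$ with intensity $\lambda\,\mu(dz)\,dt$. Then for every $n\ge1$,*
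$$\int\sup_{q\in\mathcal Q}\prod_{i=1}^nq(z_i)\,d\mu^n\le\frac{n!}{\lambda^n}\exp\Big(E\sup_{q\in\mathcal Q}\sum_{(z,t)\in\Xi}\log^+\frac{q(z)}t\Big).$$

**Proof:** Given in the Appendix.

This is a Poisson form of the perturbation bound of Hazan and Jaakkola [13]. The Poisson representation of such perturbations appears in [19]. Related inequalities are McMullen's bound in the Gaussian case (see [20]) and Augeri's bound on the discrete cube [1].

For $u\in[0,1]$ and $v\in(0,1)$ let
$$\mathrm{kl}(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}.$$
The next proposition holds for an arbitrary input distribution $H$.

**Proposition 4** *Let the function $\rho$ and the constant $\kappa$ be chosen in either of two ways:*

*(i) $\rho(u,v)=1-(u-v)^2$ and $\kappa=12$;*

*(ii) $\rho(u,v)=e^{-\mathrm{kl}(u,v)}$ and $\kappa=6+\log(1/a)$, provided that $a\le f\le1-a$ for some $a>0$.*

*Then for all $n\ge1$ and $\theta>0$,*
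$$\Pr\Big\{\int\rho(\hat f^n,f)\,dH<\theta\Big\}\le e\sqrt n\;\theta^n\exp\Big(\kappa\sum_{j\ge1}j\,R\Big(\frac{2^{2-j}n}{\theta}H\Big)\Big).\tag{4}$$

**Proof:** Given in the Appendix.

With choice (i) and $\theta=1-\epsilon$, the event in (4) is exactly $\{\|\hat f^n-f\|_2^2>\epsilon\}$. We first record what follows under minimal assumptions.

**Theorem 1** *Suppose that $d=1$ and $H$ is arbitrary, or that $d\ge2$ and $H$ has a density. Then for every $\epsilon\in(0,1)$,*
$$\Pr\{\|\hat f^n-f\|_2^2>\epsilon\}\le(1-\epsilon)^ne^{o(n)},$$
*where the term $o(n)$ depends only on $H$ and $\epsilon$.*

**Proof:** Given in the Appendix.

We now state the main result.

**Theorem 2** *Let $d\ge2$, and let $H$ have a density $h\le b$. There is a constant $C$, depending only on $d$, such that for all $n\ge1$ and all $\epsilon\in(0,1)$,*
$$\Pr\{\|\hat f^n-f\|_2^2>\epsilon\}\le(1-\epsilon)^n\exp\Big(C\,r_d\Big(\frac{bn}{1-\epsilon}\Big)\Big).\tag{5}$$
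*Suppose also that $h\ge1/b$. For every $\epsilon\in(0,1)$ there is $c=c(d,b,\epsilon)>0$ such that for all large $n$,*
$$\sup\,\Pr\{\|\hat f^n-f\|_2^2>\epsilon\}\ge(1-\epsilon)^n\exp\big(c\,r_d(n)\big).\tag{6}$$
*The supremum is over the conditional laws of $Y$ given $X$ allowed by the Assumption. Thus its logarithm is $n\log(1-\epsilon)+\Theta(r_d(n))$.*

**Proof:** Given in the Appendix.

**Remarks:**

1. A continuous positive density on $\mathcal D$ satisfies both hypotheses, so Theorem 2 covers the setting of (1).

2. The bound (1) is informative only when $\epsilon$ is at least of order $n^{-1/6}$. For $\epsilon\le1/2$, the right side of (5) is at most $\exp(Cr_d(2bn)-\epsilon n)$. It is therefore informative from the order $r_d(n)/n$ upward.

3. In the plane, the logarithm of the expected VC entropy has order $\sqrt n$ [8]. By (6), a correction of that order is too small once the leading exponent is the true one.

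## 4 APPLICATION TO MONOTONE PROBABILISTIC CONCEPTS

Suppose now that $Y\in\{0,1\}$, so that $f$ is a probabilistic concept in the sense of Kearns and Schapire [14]. Call a sequence of estimators $T_n$ with values in $L_2(\mathcal D)$ *consistent* if $\|T_n-f\|_2\to0$ in probability for every $f\in\Im$ and every continuous positive input density. By Theorem 1, $\hat f^n$ is consistent.

**Theorem 3** *Let $d\ge2$, let $H$ have a continuous positive density $h$, and let $a\le f\le1-a$ for some $a>0$. For $g\in\Im$ define*
$$I(g)=-\log\int e^{-\mathrm{kl}(g(x),f(x))}\,dH(x).$$
*There is $C=C(d,a,\max h)$ such that for every $n$ and every Borel set $A\subset L_2(\mathcal D)$,*
$$\Pr\{\hat f^n\in A\}\le\exp\Big(-n\inf_{A\cap\Im}I+Cr_d(n)\Big).\tag{7}$$
*For every consistent $T_n$ and every open set $A$,*
$$\liminf_{n\to\infty}\frac1n\log\Pr\{T_n\in A\}\ge-\inf_{A\cap\Im}I=\lim_{n\to\infty}\frac1n\log\Pr\{\hat f^n\in A\}.\tag{8}$$

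**Proof:** Given in the Appendix.

Thus $\hat f^n$ satisfies a large deviation principle on $\Im$ with rate function $I$. Taking $A=\{g:\|g-f\|_2^2>\epsilon\}$ shows that it has the best error exponent among consistent estimators, simultaneously for all such $h$, $f$ and $\epsilon$. This is a nonparametric counterpart of the result of [15]. In particular, the factor $(1-\epsilon)^n$ is not a weakness of the algorithm.

**Corollary 1** *Let $H$ be as in Theorem 3, let $T_n$ be consistent, and let $0<\epsilon<p<1$. There is a constant function $f$ for which*
$$\Pr\{\|T_n-f\|_2^2>\epsilon\}\ge(1-p)^ne^{-o(n)}.$$

**Proof:** Take $f\equiv v\in(0,1)$ with $pv^2>\epsilon$. Choose $w$ with $H\{x_1\le w\}=p$, and let $g=v\mathbf 1\{x_1>w\}$. Then $\|g-f\|_2^2>\epsilon$ and $e^{-I(g)}\ge1-p$. Apply (8). $\square$

## 5 CONCLUSION

We have found the worst-case error probability of monotone least squares in every dimension $d\ge2$, with the exact leading exponent and the exact order of the second term. For binary outputs, the quadratic program attains the best exponent available to any consistent estimator. We have not determined the constant in the second term, nor the order of that term when $d=1$. Our optimality statements do not cover estimators designed for one known input distribution or one value of $\epsilon$.

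## 6 APPENDIX

**Proof of Proposition 2:** For $s\le1$ we have $R(s\,\mathrm{vol})\le s\le r_d(s)$, so assume $s\ge1$.

For a probability measure $G$, let $D_N(G)$ be the expectation in Definition 1 with $\Pi$ replaced by $N$ independent points of law $G$. Adding a point changes the maximum by at most one. Therefore
$$|D_N(G)-R(NG)|\le E|\mathrm{Poisson}(N)-N|\le\sqrt N.\tag{9}$$

Let $d=2$. Take $N$ independent uniform points with independent fair signs, and allow a plus point $x$ to be matched to a minus point $x'$ when $x\prec x'$. The up-right matching theorem [23, 18, 21] states that a maximum matching leaves $\Theta(\sqrt N(\log N)^{3/4})$ points unmatched in expectation. By the deficiency form of Hall's theorem, the number of unmatched plus points is $\max_U\sum_{x\in U}\sigma_x$. The number of unmatched minus points has the same mean. Hence $D_N(\mathrm{vol})=\Theta(r_2(N))$. The claim follows from (9), (3) and $R(\mathrm{vol})>0$.

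Let $d\ge3$, and partition $[0,1)^d$ into $K^d$ half-open cubes, where $K=2^k$. For an upper set $U$, let $U_k$ be the union of the cubes contained in $U$, and $U^k$ the union of the cubes meeting $U$. Both are upper sets of the grid. Counting planar slices shows that there are at most $\binom{2K}{K}^{K^{d-2}}\le4^{K^{d-1}}$ such sets. Each of the at most $dK^{d-1}$ grid lines in direction $(1,\dots,1)$ contains at most one cube of $U^k\setminus U_k$. So this set has volume at most $d/K$.

The sum of the signs in a set of volume at most $v$ has log moment generating function at most $sv(\cosh t-1)\le svt^2$ for $0\le t\le1$. The expected maximum of this sum over $M$ such sets is thus at most $2\sqrt{sv\log M}+2\log M$. Similarly, the expected maximum of the number of points is at most $2sv+\log M$.

Choose $l$ with $2^l\le s^{1/d}<2^{l+1}$. Decompose $U$ into $U_0$, the sets $U_{k+1}\setminus U_k\subset U^k\setminus U_k$ for $k<l$, and a remainder contained in $U^l\setminus U_l$. This gives
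$$R(s\,\mathrm{vol})\le\sqrt s+C\sum_{k\le l}\Big(\sqrt{s2^{k(d-2)}}+2^{k(d-1)}\Big)+Cs2^{-l}\le C_ds^{1-1/d}.$$

For the lower bound take $K=\lceil s^{1/d}\rceil$, and group the cubes into levels by the sum of their indices. Some level has at least $K^{d-1}/d$ cubes. Let $U$ consist of all higher levels, together with those cubes of this level whose signs have a positive sum. The higher levels contribute zero in expectation. Each cube of the chosen level contributes at least $\frac12\Pr\{\mathrm{Poisson}(sK^{-d})=1\}$, which is bounded below because $2^{-d}\le sK^{-d}\le1$. $\square$

**Proof of Proposition 3:** Add a point $*$ to $\mathcal Z$, and put $q(*)=1$ for all $q\in\mathcal Q$. Fix $N\ge n$ and let $\nu=\delta_*+(\lambda/N)\mu$. Write $\Xi$ as the superposition of independent Poisson processes $\Xi_1,\dots,\Xi_N$, each with intensity $(\lambda/N)\mu(dz)\,dt$. Let $\Xi_k^*=\Xi_k\cup\{(*,1)\}$.

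**Lemma 1** *If $w$ is measurable, $0\le w\le w(*)$ and $0<w(*)<\infty$, then*
$$\log\int w\,d\nu\le E\log\max_{(z,t)\in\Xi_k^*}\frac{w(z)}t.$$

**Proof:** We may assume $w(*)=1$. Put $\alpha=(\lambda/N)\int w\,d\mu$. The maximum is at least one, and for $0<s\le1$ it exceeds $1/s$ with probability $1-e^{-\alpha s}$. So the right side equals
$$\int_0^1\frac{1-e^{-\alpha s}}s\,ds\ge\int_0^1\frac{\alpha}{1+\alpha s}\,ds=\log(1+\alpha).\qquad\square$$

Let $M_k(q)=\max_{(z,t)\in\Xi_k^*}q(z)/t$. For $0\le k\le N$ define
$$Z_k=\int\sup_q\Big[\prod_{i\le k}M_i(q)\prod_{i>k}q(z_i)\Big]\,d\nu(z_{k+1})\cdots d\nu(z_N).$$
Then $1\le Z_k<\infty$ almost surely. For $k\ge1$, condition on $\Xi_1,\dots,\Xi_{k-1}$ and apply Lemma 1 to
$$w(z)=\int\sup_q\Big[q(z)\prod_{i<k}M_i(q)\prod_{i>k}q(z_i)\Big]\,d\nu(z_{k+1})\cdots d\nu(z_N).$$
Here $\int w\,d\nu=Z_{k-1}$, and $w(z)/t\le Z_k$ for every $(z,t)\in\Xi_k^*$. Hence $E\log Z_{k-1}\le E\log Z_k$, and
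$$\log Z_0\le E\sup_q\sum_{k=1}^N\log M_k(q)\le E\sup_q\sum_{(z,t)\in\Xi}\log^+\frac{q(z)}t.$$
On the other hand, keeping only the terms in which exactly $n$ coordinates differ from $*$ gives
$$Z_0\ge\binom Nn\Big(\frac\lambda N\Big)^n\int\sup_q\prod_{i=1}^nq(z_i)\,d\mu^n.$$
Let $N\to\infty$. $\square$

**Proof of Proposition 4:** Let $\Im_0$ be the countable family of functions $x\mapsto\max_{k\le n}a_k\mathbf 1\{u_k\prec x\}$ with rational $a_k\in[0,1]$ and rational points $u_k\in\mathcal D$. Let
$$\mathcal A=\Big\{g\in\Im_0:\int\rho(g,f)\,dH<\theta\Big\},$$
and let $\mathcal E$ be the event in (4). Taking $a_k\to\hat f_k$ and $u_k\uparrow X_k$ exhibits $\hat f^n$ as a pointwise limit of members of $\Im_0$. On $\mathcal E$ these eventually belong to $\mathcal A$, by bounded convergence. In particular we may assume that $\mathcal A$ is non-empty.

Write $p(1,u)=u$ and $p(0,u)=1-u$. Let $\mu$ be the product of $H$ and counting measure on $\{0,1\}$, and set
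$$q_g(x,y)=p(y,g(x))\,\rho(g(x),f(x)).$$
Then $0\le q_g\le1$, and $\int q_g\,d\mu<\theta$ for $g\in\mathcal A$.

**Lemma 2** $\displaystyle\Pr\{\mathcal E\}\le\int\sup_{g\in\mathcal A}\prod_{i=1}^nq_g(z_i)\,d\mu^n.$

**Proof:** Fix $\eta>0$, let $\phi(u)=\log\frac{u+\eta}{1-u+\eta}$, and put
$$W=\sup_{g\in\mathcal A}\exp\sum_{i=1}^n\big(Y_i-g(X_i)\big)\big(\phi(g(X_i))-\phi(f(X_i))\big).$$
By Proposition 1 and the approximation above, $W\ge1$ on $\mathcal E$. So $\Pr\{\mathcal E\}\le EW$.

The variable $W$ is convex in $(Y_1,\dots,Y_n)$. By Jensen's inequality, $EW$ does not decrease if the $Y_i$ are replaced by conditionally independent Bernoulli variables with means $Y_i$. Given $X_i$, the new output equals $y$ with probability $p(y,f(X_i))$. Thus
$$EW\le\int\sup_{g\in\mathcal A}\prod_{i=1}^np(y_i,f(x_i))\,e^{(y_i-g(x_i))(\phi(g(x_i))-\phi(f(x_i)))}\,d\mu^n.\tag{10}$$

Checking $y=0$ and $y=1$ separately, one finds
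$$(p(y,v)+\eta)\,e^{(y-u)(\phi(u)-\phi(v))}=(p(y,u)+\eta)\Big(\frac{v+\eta}{u+\eta}\Big)^u\Big(\frac{1-v+\eta}{1-u+\eta}\Big)^{1-u}.$$
Dropping $\eta$ from the two denominators bounds the right side by
$$(p(y,u)+\eta)(1+2\eta)\,e^{-\mathrm{kl}(u,v_\eta)},\qquad v_\eta=\frac{v+\eta}{1+2\eta}.$$
We also have the Bretagnolle–Huber inequality [3],
$$e^{-\mathrm{kl}(u,v)}\le\Big(\sqrt{uv}+\sqrt{(1-v)(1-u)}\Big)^2\le(u+1-v)(v+1-u)=1-(u-v)^2,$$
whose two steps are the weighted arithmetic-geometric mean inequality and the Cauchy–Schwarz inequality.

In case (i) we apply this inequality at $(u,v_\eta)$. In case (ii) we use the uniform continuity of $\mathrm{kl}$ on $[0,1]\times[a,1-a]$. In both cases the $i$-th factor in (10) is at most $q_g(x_i,y_i)+o(1)$ as $\eta\to0$, uniformly in $g,x_i,y_i$. Since $n$ is fixed and $\mu$ is finite, the lemma follows. $\square$

Now apply Proposition 3 with $\lambda=n/\theta$, and write
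$$S(g)=\sum_{(z,t)\in\Xi}\log^+\frac{q_g(z)}t.$$
Since $\int_0^1\log^+(q/t)\,dt=q$ for $q\in[0,1]$, we have $ES(g)=\lambda\int q_g\,d\mu\le n$ on $\mathcal A$. Using $n!\le e\sqrt n\,(n/e)^n$, we obtain
$$\Pr\{\mathcal E\}\le e\sqrt n\,\theta^ne^\Delta,\qquad\Delta=E\sup_{g\in\mathcal A}\big(S(g)-ES(g)\big).$$
It remains to bound $\Delta$.

**Lemma 3** $\displaystyle\Delta\le\kappa\sum_{j\ge1}j\,R(2^{2-j}\lambda H).$

**Proof:** By Jensen's inequality, we may replace $ES(g)$ by the same sum over an independent copy of $\Xi$. The two processes together form a Poisson process $\Xi'$ of twice the intensity, with independent fair signs $\sigma$. Hence
$$\Delta\le E\sup_{g\in\mathcal A}\sum_{(x,y,t)\in\Xi'}\sigma_{x,y,t}\,\ell_{x,y,t}(g(x)),\qquad\ell_{x,y,t}(u)=\log^+\frac{p(y,u)\rho(u,f(x))}t.$$
Split the sum into the layers $2^{-j}<t\le2^{1-j}$, $j\ge1$, and take the supremum in each layer separately. The $x$-coordinates in layer $j$ form a Poisson process with intensity $2^{2-j}\lambda H$.

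Fix a point of layer $j$, write $v=f(x)$, and put
$$m_j(u)=\max\{\min(u,1-u),\,2^{-j-1}\},\qquad\int_0^1\frac{du}{m_j(u)}=2+2j\log2\le4j.$$
The function $\ell=\ell_{x,y,t}$ is absolutely continuous. Its derivative vanishes almost everywhere outside the set where $p\rho>t$. We bound the derivative on this set.

In case (i), $p\rho$ is the product of $p(y,u)$, $1-u+v$ and $1+u-v$. Each factor has slope $\pm1$ and is at least $\min(u,1-u)$. The product of any two factors is at most $2$, so each factor exceeds $t/2>2^{-j-1}$. Therefore $|\ell'|\le3/m_j$.

In case (ii), $p(y,u)>t$ because $\rho\le1$. Differentiating $\log p-\mathrm{kl}$ gives
$$|\ell'(u)|\le\frac1{m_j(u)}+\Big|\log\frac u{1-u}\Big|+\log\frac1a,$$
and the middle term has integral $2\log2$ over $[0,1]$.

In either case, let $\Phi_j(u)$ be the integral of the stated bound over $[0,u]$. Then $\Phi_j$ is increasing, does not depend on the point, and satisfies
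$$0\le\Phi_j\le\kappa j,\qquad|\ell(u)-\ell(u')|\le|\Phi_j(u)-\Phi_j(u')|.$$
The contraction principle [17, proof of Theorem 4.12] states that
$$E\sup_{s\in T}\sum_i\sigma_i\varphi_i(s_i)\le E\sup_{s\in T}\sum_i\sigma_is_i$$
for bounded $T\subset\mathbb R^N$ and 1-Lipschitz functions $\varphi_i$. Applied conditionally on the points, it lets us replace $\ell_{x,y,t}(g(x))$ by $\Phi_j(g(x))$. Since $\Phi_j(g)/(\kappa j)\in\Im$, layer $j$ contributes at most $\kappa jR(2^{2-j}\lambda H)$. This proves the lemma and Proposition 4. $\square$

**Proof of Theorem 1:** If $d=1$, upper sets are intervals ending at $1$, and Doob's inequality gives $R(sH)\le2\sqrt s$. If $d\ge2$ and $H$ has density $h$, then (3) and Proposition 2 give, for every $b>0$,
$$R(sH)\le C_dr_d(bs)+s\int\max(h-b,0)\,dx.$$
In both cases $R(sH)/s\to0$ as $s\to\infty$. Also $R(sH)\le s$ and $\sum_jj2^{-j}<\infty$. By dominated convergence the series in (4) is $o(n)$. Apply Proposition 4(i) with $\theta=1-\epsilon$. $\square$

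**Proof of Theorem 2:** We have $r_d(2s)\le4r_d(s)$, and $r_d(ts)\le\sqrt t\,r_d(s)$ for $t\le1$. So (3) and Proposition 2 give
$$\sum_{j\ge1}j\,R(2^{2-j}\lambda H)\le C\,r_d(b\lambda).\tag{11}$$
Since $b\ge1$, we also have $\log(e\sqrt n)\le\sqrt n\le r_d(bn)$. Now (5) follows from Proposition 4(i).

For (6) we combine two sources of error. A region containing no observations produces an error slightly below $\epsilon$. Noise in a separate box supplies the missing amount, of order $r_d(n)/n$, with probability at least $1/2$. In that box $f$ is piecewise constant on a fine grid; piecewise affine functions play a similar role in the lower bounds for convex regression in [16].

Write $r=r_d$. All constants below depend only on $d,b,\epsilon$, and $n$ is large.

*The model.* Let $\tau=(1-\epsilon)/(4b)$, so that $H\{x_1<1-\tau,\ x_2>\tau\}>\epsilon$. Put $f=1$ on the upper set $\{x_2>\tau\}$, and $f=0$ on the lower set $\{x_1<1-\tau,\ x_2\le\tau\}$. What remains is the box
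$$B=[1-\tau,1]\times[0,\tau]\times[0,1]^{d-2}.$$
Let $K$ be a positive integer, to be chosen later, such that $m=n/K^d\ge\sqrt n$. Cut each side of $B$ into $K$ equal intervals. This partitions $B$ into cells $B_k$, $k\in\{0,\dots,K-1\}^d$. On $B_k$ let $f$ equal
$$t_k=\frac14+\frac{k_1+\dots+k_d}{2dK}\in\Big[\frac14,\frac34\Big].$$
Then $f\in\Im$.

Cut each cell into $3^d$ equal boxes, and let $B_k^-,B_k^0,B_k^+$ be the three on its main diagonal, in increasing order. Every point of $B_k^0$ lies above all of $B_k^-$ and below all of $B_k^+$. If $X$ lies in some $B_k^0$, let $Y=f(X)+\sigma/4$ with an independent fair sign $\sigma$. Otherwise let $Y=f(X)$. The Assumption holds.

Let $V=\{x_1<w,\ x_2>\tau\}$, where $w\le1-\tau$ will be chosen with $H(V)\le\epsilon$. Let $\mathcal F$ be the event that no input falls in $V$. Finally, let $\tilde f_i$, for $X_i\in B_k$, be the values obtained by running Step 1 on the observations in $B_k$ alone.

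**Lemma 4** *There are $c_1,C_1>0$, independent of $K$ and $w$, with the following property. Conditionally on $\mathcal F$, with probability at least $1/2$, for every $k$:*

*(a) $|\tilde f_i-t_k|\le C_1r(m)/m$ for all $X_i\in B_k$;*

*(b) $\tilde f_i\ge t_k+c_1r(m)/m$ for some $X_i\in B_k^0$.*

**Proof:** Given $\mathcal F$, the inputs are independent, and their density on $B$ lies between $1/b$ and $b/(1-\epsilon)$. Let $N_k,N_k^-,N_k^0,N_k^+$ count the inputs in $B_k,B_k^-,B_k^0,B_k^+$. Since $m\ge\sqrt n$, Chernoff's bound shows that all these counts lie in $[cm,Cm]$ with probability $1-o(1)$. Condition on such counts, and define
$$S_k=\max_{U\text{ upper}}\sum_{X_i\in U\cap B_k^0}\sigma_i,\qquad S_k'=\max_{L\text{ lower}}\sum_{X_i\in L\cap B_k^0}(-\sigma_i).$$

After rescaling $B_k^0$ to the unit cube, its inputs are independent with density between $b^{-2}$ and $b^2$. By (9), (3), Proposition 2 and $\sqrt m=o(r(m))$, the mean of $S_k$ has order exactly $r(m)$. By reflection, so does the mean of $S_k'$.

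Changing one input and its sign changes either variable by at most $2$. By the bounded differences inequality, each differs from its mean by more than half that mean with probability at most
$$2e^{-cr(m)^2/m}\le2e^{-c'(\log n)^{3/2}}.$$
There are at most $n$ cells. So with probability $1-o(1)$, all $S_k$ and $S_k'$ lie in $[cr(m),Cr(m)]$. We work on this event.

Fix $k$ and let $M=\max_{X_i\in B_k}\tilde f_i-t_k$. Let $U$ attain $S_k$. Raising all fitted values in $U$ by the same amount preserves feasibility, so $\sum_{X_i\in U\cap B_k}(Y_i-\tilde f_i)\le0$. This reads
$$\frac{S_k}4\le\sum_{X_i\in U\cap B_k}(\tilde f_i-t_k).$$
Hence $M\ge S_k/(4N_k)>0$.

Let $T$ be the set of indices in the cell with $\tilde f_i=t_k+M$. Their common value can be moved slightly in either direction without violating a constraint. Therefore
$$\sum_{i\in T}(Y_i-t_k)=|T|M>0.$$
So $T$ contains an input from $B_k^0$, which proves (b). By monotonicity, $T$ then contains all inputs in $B_k^+$. Moreover, $T$ consists of the inputs of the cell lying in some upper set, so the displayed sum is at most $S_k/4$. Thus $M\le S_k/(4N_k^+)$.

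If the smallest fitted value in the cell is below $t_k$, the same argument shows that it is at least $t_k-S_k'/(4N_k^-)$. This proves (a). $\square$

*Choice of $K$.* Let $\delta=\min\{1,(4dC_1)^{-1}\}$ and $K=\lfloor\sqrt{\delta n/r(n)}\rfloor$. Then $1\le K\le n^{1/(2d)}$, so $m\ge\sqrt n$ as required. The definition of $r$ and the inequalities $\sqrt n\le m\le n$ give
$$\frac{Kr(n)}{2n}\le\frac{r(m)}m\le\frac{Kr(n)}n\le\frac\delta K.\tag{12}$$

Suppose that $\mathcal F$ and the conclusions of Lemma 4 hold. By (a) and (12), $|\tilde f_i-t_k|\le1/(4dK)$ in every cell. If a point of $B_k$ lies below a point of a different cell $B_{k'}$, then $t_{k'}-t_k\ge1/(2dK)$. Consequently the values $\tilde f_i$ in $B$, together with the values $Y_i\in\{0,1\}$ outside $B$, satisfy all the constraints of Step 1. They are optimal even when only the constraints within cells are imposed. So they are the solution $(\hat f_i)$.

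*The error.* By (b), $\hat f^n-f\ge c_1r(m)/m$ throughout each $B_k^+$. The union of these boxes has $H$-measure at least $\tau^2/(3^db)$. Using (12) and $K^2\ge\delta n/(4r(n))$, we get
$$\int_B(\hat f^n-f)^2\,dH\ge2c_2\,\frac{r(n)}n,$$
where $c_2>0$ does not depend on $w$. Now choose $w$ so that $H(V)=\epsilon-c_2r(n)/n$.

An input lying below a point of $V$ has first coordinate less than $w$. On $\mathcal F$ it is not in $V$, so it belongs to the region where $f=0$, and its fitted value is $0$. Thus $\hat f^n=0$ on $V$, while $f=1$ there. It follows that
$$\|\hat f^n-f\|_2^2\ge H(V)+2c_2\,\frac{r(n)}n>\epsilon.$$
This happens with probability at least
$$\frac12\Pr\{\mathcal F\}=\frac12\Big(1-\epsilon+c_2\frac{r(n)}n\Big)^n\ge(1-\epsilon)^ne^{c\,r(n)},$$
which proves (6). $\square$

**Proof of Theorem 3:** We may assume that $A$ meets $\Im$. Put $t=\inf_{A\cap\Im}I$. Since $0\le\mathrm{kl}(u,v)\le\log(1/a)$ for $v\in[a,1-a]$, we have $e^{-t}\ge a$. For every $\theta>e^{-t}$, the event $\hat f^n\in A$ implies $\int e^{-\mathrm{kl}(\hat f^n,f)}\,dH<\theta$. Apply Proposition 4(ii) and (11), and let $\theta\downarrow e^{-t}$. This gives (7).

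The lower bound uses Bahadur's change of measure argument [2]. Let $A$ be open and fix $g\in A\cap\Im$. Let $h'$ be a continuous positive density. Let $Q$ be the law under which $X$ has density $h'$ and $Y$ is Bernoulli with mean $g(X)$. The log likelihood ratio $\Lambda$ of $Q$ with respect to the true law is $Q$-integrable, with mean
$$J(h')=\int h'\Big(\log\frac{h'}h+\mathrm{kl}(g,f)\Big)\,dx.$$

Fix $\eta>0$ and consider the event
$$\mathcal G_n=\Big\{T_n\in A,\ \sum_{i=1}^n\Lambda(X_i,Y_i)\le n\big(J(h')+\eta\big)\Big\}.$$
The densities $h$ and $h'$ define equivalent $L_2$ norms. By consistency and the law of large numbers, $Q^n(\mathcal G_n)\to1$. Since
$$\Pr\{T_n\in A\}\ge e^{-n(J(h')+\eta)}\,Q^n(\mathcal G_n),$$
the lower limit in (8) is at least $-J(h')$.

The function $h^*=h\,e^{I(g)-\mathrm{kl}(g,f)}$ is a density bounded between two positive constants, and $J(h^*)=I(g)$. It is the almost everywhere limit of continuous densities $h'$ that are uniformly bounded away from zero and infinity. Along such a sequence, $J(h')\to I(g)$ by bounded convergence. Optimizing over $g\in A\cap\Im$ gives the inequality in (8). The equality follows by taking $T_n=\hat f^n$ and using (7). $\square$
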